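\documentclass[10pt,a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}

\title{The Griesmer bound and the algebraic degree of systematic codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The Griesmer bound holds for linear codes and fails for some systematic nonlinear codes. We measure nonlinearity by the degree of the check symbols as polynomials in the message, and we determine where the bound breaks down. It holds for all systematic codes over $\FF_q$ of degree at most $D$ if and only if $D=1$, or $D=2$ and $q$ is odd.

Past this threshold, low degree is already almost optimal at large distance. For dimension $k\ge2$ and distance $d\ge k^cq^k$, where $c$ depends only on $q$, there are cubic systematic codes at most $5$ symbols longer than the shortest code of any kind. For even $q$ there are quadratic ones at most $9$ symbols longer. In the same range linear codes can need $k-7$ extra symbols or more.

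We also prove a bound for each degree, which shows that no fixed degree is always exactly optimal. Finally, for fixed $q$ and $3\le d=o(k)$, we show that systematic codes of unrestricted degree have asymptotically the same redundancy as arbitrary codes.
\end{abstract}

\section{Introduction}

Let $\FF_q$ be the field with $q$ elements. By an $(n,M,d)_q$-code we mean a set of $M$ vectors of $\FF_q^n$, any two of which have Hamming distance at least $d$.

\begin{definition}
An $(n,q^k,d)_q$-code is \emph{systematic}, of dimension $k$, if it is the image of an encoder
\[
F:\FF_q^k\to\FF_q^n,\qquad F(x)=(x_1,\dots,x_k,f_{k+1}(x),\dots,f_n(x)).
\]
It has \emph{degree at most $D$}, where $D\ge1$, if every $f_i$ is given by a polynomial over $\FF_q$ of total degree at most $D$. For $D=2$ and $D=3$ we speak of quadratic and cubic codes.
\end{definition}

Following \cite{BGMS}, we write $N_q(q^k,d)$, $S_q(k,d)$ and $L_q(k,d)$ for the least length of an arbitrary, a systematic and a linear code with $q^k$ words and distance $d$. We write $S_q^{D}(k,d)$ for the least length of such a systematic code of degree at most $D$. Every map $\FF_q^k\to\FF_q$ is a polynomial, and the codes of degree one are translates of linear codes. The degree therefore fills the whole interval between systematic and linear codes:
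\[
N_q(q^k,d)\le S_q(k,d)\le\dots\le S_q^{3}(k,d)\le S_q^{2}(k,d)\le S_q^{1}(k,d)=L_q(k,d).
\]
There is a classical lower bound at each end of this chain \cite{Gr,SS,Pl}.

\begin{theorem}[Griesmer and Plotkin bounds]
For all $q$, $k$ and $d$,
\[
L_q(k,d)\ge g_q(k,d):=\sum_{i=0}^{k-1}\left\lceil\frac d{q^i}\right\rceil,
\qquad
N_q(q^k,d)\ge p_q(k,d):=\sum_{i=0}^{k-1}\frac d{q^i}.
\]
\end{theorem}

For fixed $q$ and $k$ the Griesmer bound is attained when $d$ is large \cite{BM,Hi}. Kurz \cite{Ku} proved the analogous statement for additive codes and their own bound of Griesmer type. At the other end, Levenshtein \cite{Le} obtained optimal binary codes in the Plotkin range from Hadamard matrices. De Launey and Gordon \cite{dLG} studied how much of this survives without the Hadamard conjecture.

Bellini, Guerrini, Meneghetti and Sala \cite{BGMS} asked whether systematic encoding is enough for the Griesmer bound. They proved the bound for several families of distances, among them $d\le 2q$. They also found a systematic $(34,16,18)_2$-code, which is one symbol shorter than the bound allows. In \cite{GMS} this example is extended to a family built from Hadamard matrices.

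These results leave open how far from linear an encoder has to be before the bound fails. It is known that very little nonlinearity can be useless: a linear code that has an extension by one coordinate, raising the distance, also has a linear one \cite{AG}. It is also known that highly structured nonlinear codes can beat linear codes \cite{HKCSS}. We answer the question for the algebraic degree, over every finite field.

In Section~\ref{sec:holds} we observe that $S_q^2(k,d)=L_q(k,d)$ whenever $q$ is odd. In Section~\ref{sec:sufficient} we show that a single integral identity among polynomials in a fixed number of variables gives codes close to the Plotkin bound in every dimension, at large distance. In Section~\ref{sec:fails} we find such identities and deduce our main result. There is a constant $c=c(q)$ such that, for $k\ge2$ and $d\ge k^cq^k$,
\[
S_q^3(k,d)\le N_q(q^k,d)+5,\qquad\text{and}\qquad
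S_q^2(k,d)\le N_q(q^k,d)+9\quad\text{if $q$ is even.}
\]
It follows that the least degree at which the Griesmer bound fails is $2$ for even $q$ and $3$ for odd $q$. In Section~\ref{sec:version} we give a bound for each degree. In Section~\ref{sec:unrestricted} we compare $S_q$ with $N_q$, for large $d$ and for $d=o(k)$, and we show that exact optimality may require a degree proportional to $k$.

We write $\theta_j=(q^j-1)/(q-1)$. The symbol $[P]$ equals $1$ if the statement $P$ is true and $0$ otherwise. Implied constants may depend on $q$, and $\log$ is taken to base $2$.

\section{Degrees for which the Griesmer bound holds}\label{sec:holds}

In odd characteristic, a difference of two values of a quadratic map is a value of its derivative at the midpoint. This identity is familiar from the degree-two case of the Jacobian conjecture \cite{Wa}. It has the following consequence for codes.

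\begin{proposition}\label{prop:odd}
If $q$ is odd, then $S_q^2(k,d)=L_q(k,d)$ for all $k$ and $d$.
\end{proposition}
\begin{proof}
Let $F$ encode a quadratic $(n,q^k,d)_q$-code. Write $F=F_0+F_1+F_2$, with $F_i$ homogeneous of degree $i$. For $x\ne0$ the messages $x$ and $-x$ are distinct, so
\[
F(x)-F(-x)=2F_1(x)
\]
has weight at least $d$. Hence $F_1$ encodes a linear $(n,q^k,d)_q$-code. \qed
\end{proof}

Over a field of odd order, every bound on the parameters of linear codes is thus a bound for quadratic systematic codes.

\section{A sufficient condition to approach the Plotkin bound}\label{sec:sufficient}

Throughout this section $D\ge 1$ is fixed and all polynomials have degree at most $D$. We use two classical tools. One is the recursive construction of orthogonal arrays from difference schemes, due to Bose and Bush \cite{BB}. The other is the passage from designs with signed multiplicities to ordinary designs, as in \cite{GJ,Wi}.

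\subsection{Difference schemes}

\begin{definition}
A \emph{signed scheme} on $\FF_q^j$, $j\ge1$, is an assignment of integer multiplicities $\mu(f)$ to finitely many polynomials $f(X_1,\dots,X_j)$ such that
\[
\sum_{f:\ f(x)-f(y)=\gamma}\mu(f)=\frac1q\sum_f\mu(f)
\]
for all distinct $x,y\in\FF_q^j$ and all $\gamma\in\FF_q$. Its \emph{size} is $\sum_f\mu(f)$, and its \emph{norm} is $\|\mu\|=\sum_f|\mu(f)|$. If no multiplicity is negative we call it a \emph{scheme}.
\end{definition}

For any $f$, the polynomials $f+\ell$, where $\ell$ runs over all linear forms, form a scheme of size $q^j$. We call it the \emph{coset} of $f$.

Suppose that $\mu$ and $\nu$ are signed schemes in disjoint sets of variables. Giving multiplicity $\mu(f)\nu(h)$ to $f+h$ defines a signed scheme in the union of the variables, their \emph{product}. Indeed, two distinct points differ in one of the two sets of variables, say the first. For each $h$, the differences of the polynomials $f+h$ at these points are then equidistributed. Sizes multiply under this operation, and the norm is at most the product of the norms.

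\begin{lemma}\label{lem:positive}
Let $\mu$ be a signed scheme on $\FF_q^j$ whose size $m$ is a positive divisor of $q^j$. If $m\mid a$ and $a\ge 3q^j(q^j/m)\|\mu\|$, then there is a scheme of size $a$ on $\FF_q^j$ containing the zero polynomial.
\end{lemma}
\begin{proof}
Write $a=tm+sq^j$ with $0\le t<q^j/m$. Then $s\ge a/q^j-1\ge t\|\mu\|+1$. We add $s$ cosets to $t\mu$. For each $f$ with $\mu(f)<0$ we use the coset of $f$ exactly $t|\mu(f)|$ times, which removes all negative multiplicities. At least one coset remains to be added, and we take all the remaining ones to be the coset of $0$. \qed
\end{proof}

\begin{proposition}\label{prop:construction}
Let $k\ge2$ and $K\ge1$. Let $m_1,\dots,m_{k-1}$ be positive multiples of $q$, and put $E=\sum_j m_j/q^j$. Suppose that for each $j$, and each multiple $a\ge Kq^j$ of $m_j$, there is a scheme of size $a$ on $\FF_q^j$ containing the zero polynomial. If $d\ge(K+qE)q^{k-1}$, then there is a systematic $(n,q^k,d)_q$-code of degree at most $D$ with
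\begin{equation}\label{eq:length}
n=p_q(k,d)+\sum_{j=1}^{k-1}\frac{\varepsilon_j}{q^j},
\end{equation}
where the $\varepsilon_j$ are integers and $0\le\varepsilon_j<m_j$.
\end{proposition}
\begin{proof}
Put $d_{k-1}=d$. For $j=k-1,\dots,1$ define the integers
\begin{equation}\label{eq:recursion}
a_j=m_j\left\lceil\frac{d_j}{m_j}\right\rceil,\qquad
\varepsilon_j=a_j-d_j,\qquad
d_{j-1}=d_j-\frac{q-1}{q}\,a_j,
\end{equation}
and put $a_0=d_0$. From \eqref{eq:recursion} we get
\begin{equation}\label{eq:scaled}
\frac{d_{j-1}}{q^{j-1}}=\frac{d_j}{q^j}-(q-1)\frac{\varepsilon_j}{q^j}.
\end{equation}
Hence $a_j/q^j\ge d_j/q^j\ge d/q^{k-1}-qE\ge K$ for $0\le j\le k-1$.

The encoder has $k$ blocks. Block $0$ consists of $a_0$ copies of $X_1$. For $j\ge1$, block $j$ consists of the polynomials
\[
X_{j+1}+f(X_1,\dots,X_j),
\]
where $f$ runs, with multiplicities, over a scheme of size $a_j$ containing $0$. All of $X_1,\dots,X_k$ occur, so the encoder is systematic after a permutation of the coordinates.

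Suppose that two messages first differ in position $j+1$. Their codewords agree in the blocks before block $j$, and they differ everywhere in block $j$. In each block $i>j$ they agree in exactly $a_i/q$ places, by the definition of a scheme. Their distance is therefore
\[
a_j+\frac{q-1}q\sum_{i>j}a_i=a_j+d-d_j\ge d.
\]
Finally, $d-d_0=\frac{q-1}q(n-d_0)$, so $n=(qd-d_0)/(q-1)$. By \eqref{eq:scaled} we have $d_0=d/q^{k-1}-(q-1)\sum_j\varepsilon_j/q^j$, and \eqref{eq:length} follows. \qed
\end{proof}

The coset of $0$ allows $m_j=q^j$, and then each block may cost almost one symbol in \eqref{eq:length}. To keep the total bounded we need $m_j/q^j$ to decrease geometrically.

\subsection{Agreement functions}

The \emph{agreement function} of a polynomial $f$ in $r$ variables is the integer-valued function on $\FF_q^r\times\FF_q^r$ given by
\[
\alpha_f(x,y)=[f(x)=f(y)].
\]
Let $\cA_D(r)$ be the additive group generated by the $\alpha_f$ with $\deg f\le D$. It contains the constant function $1=\alpha_0$. We write $\iota(x,y)=[x=y]$.

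\begin{lemma}\label{lem:product}
For any polynomials $f_1,\dots,f_t$ we have $q^{t-1}\alpha_{f_1}\cdots\alpha_{f_t}\in\cA_D(r)$. In particular $q^{r-1}\iota\in\cA_D(r)$.
\end{lemma}
\begin{proof}
Add the agreement functions of $\gamma_1f_1+\dots+\gamma_tf_t$ over the $\theta_t$ projective points $(\gamma_1:\dots:\gamma_t)$. At $(x,y)$ the sum is $\theta_t$ if $f_i(x)=f_i(y)$ for all $i$, and $\theta_{t-1}$ otherwise. So it equals $\theta_{t-1}+q^{t-1}\prod_i\alpha_{f_i}$. For the last statement take $f_i=X_i$. \qed
\end{proof}

\begin{lemma}\label{lem:signed}
If $u\iota\in\cA_D(r)$ for an integer $u\ge1$, then there is a signed scheme of size $qu$ on $\FF_q^r$.
\end{lemma}
\begin{proof}
Write $u\iota=\sum_fc_f\alpha_f$. Taking $x=y$ gives $\sum_f c_f=u$. For $x\ne y$, the $c_f$ with $f(x)=f(y)$ add up to $0$, so the others add up to $u$. For every $f$ and every $\gamma\in\FF_q^*$, give multiplicity $c_f$ to $\gamma f$. Then add $u$ copies of the zero polynomial. At any $x\neq y$, each difference in $\FF_q$ now occurs with total multiplicity $u$. \qed
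\end{proof}

The next theorem shows that any saving on the factor $q^{r-1}$ of Lemma~\ref{lem:product}, for a single value of $r$, is enough.

\begin{theorem}\label{thm:sufficient}
Let $r\ge2$ and let $\beta\ge2$ be a divisor of $q$. Suppose that
\[
\frac{q^{r-1}}{\beta}\,\iota\in\cA_D(r).
\]
Then there is a constant $c$, independent of $k$ and $d$, such that
\[
S_q^D(k,d)<p_q(k,d)+\frac{r\beta}{\beta-1}
\qquad\text{for all $k\ge2$ and $d\ge k^cq^k$.}
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:signed} there is a signed scheme $\mu$ of size $q^r/\beta$ on $\FF_q^r$. Put
\[
T=\lceil\log_\beta k\rceil,\qquad K=3(\beta\|\mu\|)^T,\qquad
t_j=\min\{\lfloor j/r\rfloor,T\},\qquad m_j=q^j/\beta^{t_j}.
\]
Since $t_j\le j-1$, each $m_j$ is a multiple of $q$.

We check the hypothesis of Proposition~\ref{prop:construction}. Let $a\ge Kq^j$ be a multiple of $m_j$, and write $t=t_j$. If $t=0$, we take copies of the coset of $0$. Otherwise, the product of $t$ copies of $\mu$ is a signed scheme on $\FF_q^{rt}$ of size $q^{rt}/\beta^t$ and norm at most $\|\mu\|^t$. The number $a'=a/q^{j-rt}$ is a multiple of this size, and $a'\ge 3q^{rt}\beta^t\|\mu\|^t$. By Lemma~\ref{lem:positive} there is a scheme of size $a'$ on $\FF_q^{rt}$ containing $0$. If $j>rt$, we take its product with the coset of $0$ in the other $j-rt$ variables. The result has size $a$ and contains $0$.

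Since $\beta^T\ge k$, we have
\[
E=\sum_{j=1}^{k-1}\beta^{-t_j}
\le\sum_{j\ge1}\beta^{-\lfloor j/r\rfloor}+\frac{k-1}{\beta^T}
<\sum_{j\ge0}\beta^{-\lfloor j/r\rfloor}=\frac{r\beta}{\beta-1}.
\]
Moreover $T\le2\log k$, so $K+qE\le k^c$ for a suitable $c$ and all $k\ge2$. Proposition~\ref{prop:construction} now gives the claim. \qed
\end{proof}

\begin{remark}
Only the first $rT=O(\log k)$ message symbols enter these encoders nonlinearly.
\end{remark}

\section{Degrees for which the Griesmer bound fails}\label{sec:fails}

We now verify the condition of Theorem~\ref{thm:sufficient}. In this section we write $z=x-y$.

\subsection{The case $D=3$}

\begin{lemma}\label{lem:cubic}
For every $q$ we have $q\iota\in\cA_3(3)$.
\end{lemma}
\begin{proof}
Let $\Phi\in\cA_3(3)$ be the sum of the agreement functions of the polynomials
\[
(X_1+b_1)(X_2+b_2)(X_3+b_3),\qquad b\in\FF_q^3.
\]
Setting $u=y+b$, we see that $\Phi(x,y)$ is the number of solutions $u\in\FF_q^3$ of
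\begin{equation}\label{eq:cubic}
(u_1+z_1)(u_2+z_2)(u_3+z_3)=u_1u_2u_3.
\end{equation}

If $z=0$ there are $q^3$ solutions. If only $z_1$ is nonzero, the equation is $u_2u_3=0$. If only $z_3$ is zero, it is $u_3(z_2u_1+z_1u_2+z_1z_2)=0$. In both cases the solutions form two non-parallel planes, which contain $2q^2-q$ points.

If $z_1z_2z_3\ne0$, we may rescale the variables and assume $z=(1,1,1)$. Both sides of \eqref{eq:cubic} vanish when some $u_i$ is $0$ and another is $-1$. This happens for $q^3-2(q-1)^3+(q-2)^3=6q-6$ vectors. Through $t_i=1+1/u_i$, the remaining solutions correspond to the triples in $\FF_q\setminus\{0,1\}$ with $t_1t_2t_3=1$. There are $(q-2)(q-3)$ such triples, so the total is $q^2+q$.

By symmetry this covers all $z$, and
\[
\Phi=(2q^2-q)-(q-2)\,q\,[z_1z_2z_3\ne0]+q(q-1)^2\iota .
\]
By inclusion and exclusion,
\[
q\,[z_1z_2z_3\ne0]=q-q\sum_i\alpha_{X_i}+q\sum_{i<j}\alpha_{X_i}\alpha_{X_j}-q\iota .
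\]
By Lemma~\ref{lem:product} this is congruent to $-q\iota$ modulo $\cA_3(3)$. Hence $\cA_3(3)$ contains
\[
\bigl(q(q-2)+q(q-1)^2\bigr)\iota=(q-1)q^2\iota-q\iota .
\]
It also contains $q^2\iota$, and therefore $q\iota$. \qed
\end{proof}

\subsection{The case $D=2$, $q$ even}

Here we save a factor $2$ by counting products of linear forms as unordered pairs. The count depends on whether $x$ and $y$ are linearly dependent, so we first deal with that condition. For $x,y\in\FF_q^5$ put
\[
\lambda(x,y)=[\,x\ne y\text{ and }x,y\text{ are linearly dependent}\,].
\]

\begin{lemma}\label{lem:dependent}
If $q$ is even, then $q^6\lambda\in\cA_2(5)$.
\end{lemma}
\begin{proof}
For $1\le i\le5$ and $\gamma\in\FF_q^*$ let
\[
\lambda_{i,\gamma}=\lambda\cdot[z_1=\dots=z_{i-1}=0,\ z_i=\gamma].
\]
These functions add up to $\lambda$, so it suffices to treat each of them.

There are two quadratic forms $Q_1,Q_2$ whose common zeros are exactly the vectors $v$ with $v_1=\dots=v_{i-1}=0$. To obtain them, split the at most four variables involved into two sets of size at most two. To each set attach the zero form, a square, or an irreducible binary quadratic form, according to its size. We claim that
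\begin{equation}\label{eq:dependent}
\lambda_{i,\gamma}=\bigl(\alpha_{X_i^2+\gamma X_i}-\alpha_{X_i}\bigr)\,
\alpha_{Q_1}\alpha_{Q_2}\prod_{j\ne i}\alpha_{X_iX_j+\gamma X_j}.
\end{equation}

In characteristic two the first factor is $[z_i\in\{0,\gamma\}]-[z_i=0]=[z_i=\gamma]$. We may therefore assume $x_i+y_i=\gamma$. Then
\[
(x_ix_j+\gamma x_j)+(y_iy_j+\gamma y_j)=x_iy_j+y_ix_j .
\]
Since $(x_i,y_i)\ne(0,0)$, the product over $j$ in \eqref{eq:dependent} equals $1$ exactly when $x$ and $y$ are linearly dependent. In that case $x=x_iv$ and $y=y_iv$ for some vector $v$. So $z=\gamma v$, and $Q_s(x)-Q_s(y)=\gamma^2Q_s(v)$ for $s=1,2$. Hence $\alpha_{Q_1}\alpha_{Q_2}=[z_1=\dots=z_{i-1}=0]$ at such a pair. This proves \eqref{eq:dependent}.

The right-hand side of \eqref{eq:dependent} is a difference of two products of seven agreement functions, so Lemma~\ref{lem:product} applies with $t=7$. \qed
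\end{proof}

\begin{lemma}\label{lem:quadratic}
If $q$ is even, then $\frac12q^4\iota\in\cA_2(5)$.
\end{lemma}
\begin{proof}
Let $\ell$ and $\ell'$ run over all linear forms on $\FF_q^5$, and put
\[
\Psi=\sum_{\ell,\ell'}\alpha_{\ell\ell'},\qquad \Psi_0=\sum_\ell\alpha_{\ell^2}.
\]
Then $\frac12(\Psi-\Psi_0)$ is the sum of $\alpha_{\ell\ell'}$ over unordered pairs of distinct forms, so it belongs to $\cA_2(5)$.

We compute $\Psi(x,y)$ in three cases.
\begin{enumerate}
\item If $x=y$, it is $q^{10}$.
\item Let $x=sv$ and $y=tv$, with $v\ne0$ and $s\ne t$. As $q$ is even, $s^2\ne t^2$. So $\ell\ell'$ agrees at $x$ and $y$ exactly when $\ell(v)\ell'(v)=0$, and $\Psi(x,y)=q^8(2q-1)$.
\item Let $x$ and $y$ be independent. Then $(\ell(x),\ell(y))$ takes each value $q^3$ times. The equation $a_1a_2=b_1b_2$ has $(2q-1)^2+(q-1)^3=q(q^2+q-1)$ solutions in $\FF_q^4$. So $\Psi(x,y)=q^7(q^2+q-1)$.
\end{enumerate}
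All three values are multiples of $2q^6$. Thus $\frac12\Psi$ is an integer combination of $1$, $q^6\lambda$ and $q^6\iota$. By Lemmas~\ref{lem:product} and~\ref{lem:dependent} it lies in $\cA_2(5)$, and so does $\frac12\Psi_0$.

Squaring is injective on $\FF_q$, so $\alpha_{\ell^2}=\alpha_\ell$ and $\Psi_0=q^4+q^4(q-1)\iota$. Hence $\frac12q^4(q-1)\iota\in\cA_2(5)$. Subtracting this from $\frac q2\cdot q^4\iota\in\cA_2(5)$ gives the claim. \qed
\end{proof}

\subsection{Consequences of Lemmas~\ref{lem:cubic} and~\ref{lem:quadratic}}

\begin{theorem}\label{thm:main}
For every prime power $q$ there is a constant $c$ such that, for all $k\ge2$ and $d\ge k^cq^k$,
\[
S_q^3(k,d)<p_q(k,d)+\frac{3q}{q-1},\qquad\text{and}\qquad
S_q^2(k,d)<p_q(k,d)+10\quad\text{if $q$ is even.}
\]
In particular, in this range $S_q^3(k,d)\le N_q(q^k,d)+5$, and $S_q^2(k,d)\le N_q(q^k,d)+9$ if $q$ is even.
\end{theorem}
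\begin{proof}
Apply Theorem~\ref{thm:sufficient} with $(D,r,\beta)=(3,3,q)$ and with $(D,r,\beta)=(2,5,2)$. The last statement follows from the Plotkin bound, because lengths are integers. \qed
\end{proof}

\begin{theorem}\label{thm:classification}
The inequality $S_q^D(k,d)\ge g_q(k,d)$ holds for all $k$ and $d$ if and only if $D=1$, or $D=2$ and $q$ is odd. In every other case $g_q(k,d)-S_q^D(k,d)$ takes arbitrarily large values.
\end{theorem}
\begin{proof}
The two positive cases are the Griesmer bound and Proposition~\ref{prop:odd}. For the others let $k\geq2$ and $d=sq^{k-1}+1\ge k^cq^k$. Then $g_q(k,d)=s\theta_k+k$, while $p_q(k,d)<s\theta_k+2$. Theorem~\ref{thm:main} gives
\[
S_q^3(k,d)\le g_q(k,d)-(k-7),
\]
and $S_q^2(k,d)\le g_q(k,d)-(k-11)$ if $q$ is even. \qed
\end{proof}

As in \cite{BGMS}, we can also fix the distance and ask by how much the bound fails as the dimension varies. Put
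\[
\Gamma(d)=\max_k\bigl(g_q(k,d)-N_q(q^k,d)\bigr),\qquad
\Gamma^D(d)=\max_k\bigl(g_q(k,d)-S^D_q(k,d)\bigr).
\]

\begin{corollary}\label{cor:almostall}
Fix $q$, and let $D\ge3$, or $D=2$ with $q$ even. As $d\to\infty$,
\[
\Gamma(d)-O(\log\log d)\le\Gamma^D(d)\le\Gamma(d).
\]
Along a set of distances of density one, $\Gamma^D(d)=(\frac12+o(1))\log_qd$.
\end{corollary}
\begin{proof}
Let $\phi_k=g_q(k,d)-p_q(k,d)$, so that $0\le\phi_{k+1}-\phi_k<1$. Let $k_0=\lceil\log_qd\rceil$. Beyond $k_0$, each new dimension adds exactly $1$ to $g_q$. By shortening, it adds at least $1$ to $N_q$. The Plotkin bound then gives $\Gamma(d)\le\phi_{k_0}$.

Let $k_1$ be the largest integer with $k_1^cq^{k_1}\le d$. Then $k_0-k_1=O(\log\log d)$, and $\Gamma^D(d)\ge\phi_{k_1}-10$ by Theorem~\ref{thm:main}. This proves the first claim.

Let $e_0,\dots,e_{k-2}$ be the base-$q$ digits of the residue of $-d$ modulo $q^{k-1}$. For $i<k$ we have $\lceil d/q^i\rceil-d/q^i=\sum_{l<i}e_lq^{l-i}$. So $\phi_k$ differs from $\sum_le_l/(q-1)$ by less than $1$. Take $k$ with $q^{k-1}\le X<q^k$. Each residue modulo $q^{k-1}$ occurs at most $q$ times among the integers $1\le d\le X$. By the law of large numbers, all but $o(X)$ of these integers satisfy $\phi_k=(\frac12+o(1))k$. All but $o(X)$ of them also satisfy $k_0=k-o(k)$. \qed
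\end{proof}

\begin{example}
The construction is already useful for small parameters. Write a Hadamard matrix of order $12$ with the symbols $0,1$ and with a zero first column. Any eight of its rows give a scheme of size $12$ on $\FF_2^3$, of degree at most $3$. Use it as the last block in the proof of Proposition~\ref{prop:construction}, with $(a_0,a_1,a_2,a_3)=(1,2,4,12)$ and with linear forms in the other blocks. The distances are $10$ and $12$. We obtain a cubic systematic $(19,16,10)_2$-code, while $g_2(4,10)=20$. These are the parameters of the non-systematic counterexample in \cite{BGMS}.
\end{example}

\section{A version of the Griesmer bound holding in every degree}\label{sec:version}

The rounding in the Griesmer bound improves on the Plotkin bound when $d$ is not divisible by $q^{k-1}$. A small part of this effect remains in every degree. We need two known results.
\begin{itemize}
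\item By Ax's theorem \cite{Ax}, the number of zeros in $\FF_q^r$ of a polynomial of degree at most $D$ is divisible by $q^{\lceil r/D\rceil-1}$.
\item By the Bose--Burton theorem \cite{BBu}, a set of nonzero vectors of $\FF_q^k$ that meets every $r$-dimensional subspace has at least $\theta_{k-r+1}$ elements.
\end{itemize}

\begin{proposition}\label{prop:bound}
Let $j\ge1$. If $q^j\nmid d$ and $k>jD$, then
\[
S_q^D(k,d)\ge p_q(k,d)+\frac{\theta_{k-jD}}{(q-1)q^{k-1}}.
\]
\end{proposition}
\begin{proof}
Let $F$ encode an $(n,q^k,d)_q$-code of degree at most $D$. Fix a message $x$ and a subspace $U$ of dimension $r=jD+1$. Applying Ax's theorem to each coordinate of $u\mapsto F(x+u)-F(x)$ gives
\[
\sum_{u\in U}\dd\bigl(F(x),F(x+u)\bigr)\equiv0\pmod{q^j}.
\]
Since $q^j\nmid(q^r-1)d$, some nonzero $u\in U$ has $\dd(F(x),F(x+u))>d$. This holds for every $U$, so there are at least $\theta_{k-jD}$ such vectors $u\in\FF_q^k$.

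We now add the distances over all ordered pairs of messages. Each coordinate contributes at most $(q-1)q^{2k-1}$, so
\[
n(q-1)q^{2k-1}\ge q^k\bigl((q^k-1)d+\theta_{k-jD}\bigr).
\]
This is the stated inequality. \qed
\end{proof}

\section{Systematic codes of unrestricted degree}\label{sec:unrestricted}

It remains to compare $S_q(k,d)$ with $N_q(q^k,d)$.

\subsection{The case of large distance}

For $q=2$, the value of $N_q$ in the next proposition also follows from Levenshtein's method \cite{Le,dLG}. What we need is that a systematic code attains it.

\begin{proposition}\label{prop:exact}
Fix $q$ and $k\ge2$. For all sufficiently large $d$ we have $S_q(k,d)=N_q(q^k,d)$. If $q\ge3$ or $d$ is even, the common value is $\lceil p_q(k,d)\rceil$.
\end{proposition}
\begin{proof}
Take $D=k(q-1)$, so that every function of at most $k$ variables is available.

Let $q\ge3$ and choose $\gamma\in\FF_q\setminus\{0,1\}$. For distinct $a,b\in\FF_q^j$, let $f$ and $h$ vanish outside $\{a,b\}$, with $f(a)=f(b)=h(a)=1$ and $h(b)=\gamma$. Then $\alpha_f-\alpha_h=[\{x,y\}=\{a,b\}]$. Adding over all pairs shows that $1-\iota$, and hence $\iota$, lies in $\cA_D(j)$. By Lemmas~\ref{lem:signed} and~\ref{lem:positive}, Proposition~\ref{prop:construction} applies with all $m_j=q$ and some $K$. The sum in \eqref{eq:length} is less than $\sum_{j\ge1}(q-1)q^{-j}=1$, so $n=\lceil p_q(k,d)\rceil$.

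Let $q=2$. The agreement functions of the indicators of the points of $\FF_2^j$ add up to $2^j-2+2\iota$. So we may take $m_j=4$ for $j\ge2$, and the coset of $0$ allows $m_1=2$. If $d$ is even, then $d_1,\dots,d_{k-1}$ in \eqref{eq:recursion} are even. Hence $\varepsilon_1=0$ and $\varepsilon_j\le2$, and the sum in \eqref{eq:length} is again less than $1$. If $d$ is odd, puncturing a check symbol and adding a parity bit give, respectively, the two inequalities in
\[
S_2(k,d)\le S_2(k,d+1)-1=N_2(2^k,d+1)-1\le N_2(2^k,d). \qquad\qed
\]
\end{proof}

The additive constants $5$ and $9$ in Theorem~\ref{thm:main} cannot be reduced to zero by passing to a higher fixed degree.

\begin{corollary}\label{cor:high}
For every $q$ and every $k\ge3$ there are infinitely many $d$ with the following property. Systematic codes of dimension $k$, distance $d$ and length $N_q(q^k,d)$ exist, but all of them have degree at least $k-1$ if $q\ge3$, and at least $(k-1)/2$ if $q=2$.
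\end{corollary}
\begin{proof}
For $q\ge3$ take $d=sq^{k-1}+q-1$ with $s$ large. Then $\lceil p_q(k,d)\rceil-p_q(k,d)=q^{1-k}$. If $D\le k-2$, Proposition~\ref{prop:bound} with $j=1$ adds at least $\frac{q+1}{q-1}q^{1-k}$ to the Plotkin bound.

For $q=2$ take $d=s2^{k-1}+2$. The gap is now $2\cdot2^{1-k}$. If $2D\le k-2$, Proposition~\ref{prop:bound} with $j=2$ adds at least $3\cdot2^{1-k}$.

In both cases $S_q^D(k,d)>\lceil p_q(k,d)\rceil$, and we conclude by Proposition~\ref{prop:exact}. \qed
\end{proof}

\subsection{The case $d=o(k)$}

In this range $N_q(q^k,d)$ is in general unknown, and nonlinear codes can have substantially smaller redundancy than linear ones \cite{Ye}. A standard way to obtain a systematic code is to partition the messages into codes and append a protected class label. The usual covering by random translates wastes a factor of order $k$ in the number of classes. For fixed $d$ this would change the leading term of the redundancy, so we need a more economical partition.

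\begin{lemma}\label{lem:partition}
Let $3\le d\le k/4$, and let $C\subseteq\FF_q^k$ be a code of distance $d$ with $|C|=\delta q^k>0$. Then $\FF_q^k$ can be partitioned into at most $4d\ln(qk)/\delta$ codes of distance $d$.
\end{lemma}
\begin{proof}
Fix $c\in C$ and $1\le w\le k/2$. Let $v_w$ and $A_w$ be the numbers of words and of codewords at distance $w$ from $c$. A word at distance $w$ from $c$ has $w$ neighbours at distance $w-1$ from $c$, and no word is adjacent to two codewords. So $wA_w\le v_{w-1}$, which gives
\[
\frac{A_w}{v_w}\le\frac1{(k-w+1)(q-1)}\le\frac2k.
\]

Let $C'$ be the image of $C$ under a uniformly random isometry of the Hamming space. It contains a given word with probability $\delta$. By the last inequality, it contains two given words at distance at most $k/2$ with probability at most $2\delta/k$. Put $h=\lfloor k/2\rfloor$, and let $Y$ be a set of $h$ words in a ball of radius $d-1$. Then
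\[
\Pr(C'\cap Y\ne\emptyset)\ge h\delta-\binom h2\frac{2\delta}k\ge\frac{h\delta}2.
\]
The number of such sets $Y$ is at most $q^k(qk)^{(d-1)h}<(qk)^{(d+2)h}$. Take $M=\lceil2(d+2)\ln(qk)/\delta\rceil$ independent copies of $C'$. They all miss a given $Y$ with probability at most $(qk)^{-(d+2)h}$, so for some choice their union meets every $Y$.

Every ball of radius $d-1$ now contains fewer than $h$ uncovered words. A greedy colouring splits the uncovered words into at most $h$ codes of distance $d$. The Hamming bound gives $h\le1/\delta$, so $M+h\le4d\ln(qk)/\delta$. Assigning each word to one of the codes containing it gives the partition. \qed
\end{proof}

\begin{theorem}\label{thm:small}
Fix $q$. Uniformly for $3\le d\le k/4$,
\[
S_q(k,d)\le N_q(q^k,d)+O\bigl(d\log\log(k/d)\bigr).
\]
In particular, if $d\ge3$ and $d/k\to0$, then
\[
S_q(k,d)-k=(1+o(1))\bigl(N_q(q^k,d)-k\bigr).
\]
\end{theorem}
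\begin{proof}
Let $r=N_q(q^k,d)-k$. Shorten an optimal code in $r$ coordinates, at their most frequent value. This gives a code of length $k$, distance $d$ and density $\delta\ge q^{-r}$. By Lemma~\ref{lem:partition}, the messages can be partitioned into at most $q^\rho$ codes of distance $d$, where
\[
\rho=r+\lceil\log_q(4d\ln(qk))\rceil=r+O\bigl(\log d+\log\log(k/d)\bigr).
\]
Assign distinct words of a shortest linear code of dimension $\rho$ and distance $d$ to the classes, and append to each message the word of its class. Two messages in the same class are already at distance at least $d$. For messages in different classes, the appended words are. Thus $S_q(k,d)\le k+L_q(\rho,d)$.

The Gilbert--Varshamov bound gives $L_q(m,d)\le m+O(d\log(2+m/d))$ for all $m$. With $m=k$ it shows that $r$, and hence $\rho$, is $O(d\log(k/d))$. With $m=\rho$ it then gives the first claim.

For the second, put $t=\lfloor(d-1)/2\rfloor\ge d/4$. The Hamming bound gives $q^r\ge\binom kt\ge(k/d)^{d/4}$, so the error term is $o(r)$. \qed
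\end{proof}

\section{Conclusions}

We have determined the degrees for which systematic codes satisfy the Griesmer bound. The main results are Theorems~\ref{thm:main} and~\ref{thm:classification}. Together with Proposition~\ref{prop:odd} and Corollary~\ref{cor:high} they give the following picture.
\begin{enumerate}
\item For odd $q$, quadratic codes are never shorter than the best linear codes.
\item Cubic codes for every $q$, and quadratic codes for even $q$, violate the Griesmer bound by arbitrarily many symbols.
\item For $d\ge k^{c(q)}q^k$, the same codes are optimal among all codes up to an absolute additive constant.
\item For infinitely many distances in each dimension $k\geq3$, removing that constant requires degree at least $(k-1)/2$.
\end{enumerate}

We have not optimized the constants $5$ and $9$, and we do not know whether the factor $k^c$ is needed. Theorem~\ref{thm:small} shows that systematic encoding does not affect the leading term of the redundancy when $3\le d=o(k)$. Our methods do not decide whether systematic codes attain the optimal asymptotic rate at a fixed relative distance between $0$ and $1-1/q$.

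\end{document}
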